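# Searching over the error variance: a variational algorithm that succeeds where local MCMC is exponentially slow

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational methods for sparse regression are used because they are faster than Markov chain Monte Carlo. Their theory, however, mostly concerns an exact optimizer, with the error variance known. Yang and Martin (2020) handled an unknown variance heuristically: they ran coordinate ascent on a grid of variances and weighted the results by their exact posterior probabilities. We show that this device overcomes a real computational obstruction.

For Gaussian designs with $n\gtrsim s\log(p/s)$, and for every $s$-sparse signal, a polynomial-time version of their algorithm returns an approximation within Kullback–Leibler divergence $O(s)$ of the posterior. Apart from exceptional ties, it recovers the inclusion probabilities with total error $o(s)$. No beta-min condition is needed. The same posterior can have any fixed number of separated modes, which trap every local sampler for exponentially long. Such modes first appear at a sharp sample size, of order $s(\log p)^{3/2}$.

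## 1 Introduction

Suppose that we observe
$$y=X\beta+\xi,\qquad \xi\sim \mathsf N_n(0,\sigma^2I),\tag{1}$$
where $X$ is $n\times p$ with $p\ge n$, the true coefficient vector $\beta^\star$ has $s$ non-zero entries, and $\sigma^2$ is unknown. A Bayesian analysis gives a posterior distribution over sets of variables. Here we use the empirical prior of Martin, Mess and Walker (2017), with the inverse gamma prior on $\sigma^2$ from Martin and Tang (2020). The posterior weight of any one model is explicit, but there are too many models to enumerate. One therefore turns to Markov chain Monte Carlo (MCMC) or to a variational approximation.

The variational literature includes Carbonetto and Stephens (2012), Huang, Wang and Liang (2016), Ormerod, You and Müller (2017) and Ray and Szabó (2022). Yang and Martin (2020) treated the empirical prior. For known $\sigma^2$, they showed that the best mean-field approximation is within Kullback–Leibler divergence $O(s\log p)$ of the posterior, and they deduced concentration rates. That bound says nothing about what an algorithm finds, and it is too large to determine which variables the posterior favors.

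They also reported that plugging in an estimate of $\sigma^2$, or updating it during coordinate ascent, was unstable. Modifying a scheme of Carbonetto and Stephens, they ran the ascent at several fixed variances and scored each selected model by its exact posterior weight. In their second simulation this often recovered the true model while some competitors returned nearly empty ones.

This raises two questions. Does the algorithm compute the posterior? And does it do anything that MCMC cannot? For Gaussian designs we prove the following.

1. For every signal, a variance search returns a mean-field distribution within divergence $O(s)$ of the unknown-variance posterior. Its inclusion probabilities have total error $o(s)$, except at ties (Theorems 1 and 2).
2. When $n\ll s(\log p)^{3/2}$, there are signals for which the search succeeds but every local sampler is trapped for exponentially long, whether it starts at the empty model or the true one. From the empty model, likelihood tempering and variational ascent with an updated variance fail too (Theorem 3).
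3. The valleys responsible for these traps appear at an explicit critical sample size (Theorem 4).

The closest work on MCMC is Yang, Wainwright and Jordan (2016), extended by Zhou et al. (2022). They proved rapid mixing when the coefficients split into clearly detectable and negligible ones, and the former paper observed slow mixing numerically at intermediate signal strengths. Barriers in other regression problems were found by Gamarnik and Zadik (2022) and Bandeira et al. (2023). The polynomial-time samplers of Kumar et al. (2025, 2026) assume a known variance and a signal drawn from the prior. On the variational side, Mukherjee and Sen (2022) studied mean-field accuracy to order $o(p)$, and Pati (2026) studied the stability of coordinate ascent, both with known variance. Koehler, Lee and Risteski (2022) used a search over a low-dimensional variable to overcome multimodality in Ising models.

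Section 2 describes the algorithm and its guarantees. Section 3 compares it with local methods, and Section 4 locates the critical sample size. Section 5 discusses limitations. All proofs are in the appendices.

## 2 High-dimensional regression with unknown variance

### 2.1 The empirical prior and its posterior

We scale the columns $x_j$ of $X$ to have length one. A configuration $S\subseteq\{1,\dots,p\}$ has prior mass proportional to $\binom p{|S|}^{-1}(cp^a)^{-|S|}$. Given $S$, the prior is
$$\sigma^2\sim\mathsf{IG}(a_0,b_0),\qquad \beta_S\mid\sigma^2\sim\mathsf N\{\hat\beta_S,\gamma^{-1}\sigma^2(X_S^\top X_S)^{-1}\},$$
where $\hat\beta_S$ is the least squares estimator. The likelihood is raised to a power $\alpha\in(0,1)$. We restrict to $|S|\le(1-\alpha)n/2$, which excludes models that nearly interpolate $y$.

Let $P_S$ be the projection onto the span of $X_S$, and put
$$W(S)=\|y-P_Sy\|^2+2b_0/\alpha,\qquad N=a_0+\alpha n/2 .$$
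The marginal posterior of the configuration is
$$\pi^n(S)\propto\tilde\pi^n(S)=\binom p{|S|}^{-1}(cp^a)^{-|S|}\Big(\frac\gamma{\alpha+\gamma}\Big)^{|S|/2}W(S)^{-N}.\tag{2}$$
Given $S$, the variance has posterior $\mathsf{IG}\{N,\alpha W(S)/2\}$. Given both, $\beta_S$ is normal with mean $\hat\beta_S$ and covariance $\sigma^2(\alpha+\gamma)^{-1}(X_S^\top X_S)^{-1}$.

### 2.2 Variational approximation and algorithm

In the mean-field family, variable $j$ is included independently with probability $\phi_j$, and has mean $\mu_j$ when included. Write $m_j=\phi_j\mu_j$ and $\ell=(1+a)\log p$. At a fixed working variance $\varsigma^2$, the updates are
$$\mu_j\leftarrow x_j^\top\Big(y-\sum_{k\ne j}x_km_k\Big),\qquad \operatorname{logit}\phi_j\leftarrow\frac{\alpha\mu_j^2}{2\varsigma^2}-\ell .\tag{3}$$
After an update, $\phi_j>1/2$ exactly when $|\mu_j|>t$, where $t^2=2\ell\varsigma^2/\alpha$.

**Algorithm 1.** Take a geometric grid of values $\varsigma^2$, with ratio $1+n^{-1/2}$, that covers the interval
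$$\Big[\frac{ab_0}{(1+a)N},\ \frac{b_0+\alpha\|y\|^2/2}{N}\Big].$$
At each grid value, do the following.

1. Initialize $\mu$ at a minimizer of $\frac12\|y-X\beta\|^2+3t\|\beta\|_1$, and set $\phi_j=1(|\mu_j|>t)$.
2. Sweep through (3), in any order, until a sweep changes $m$ by at most $t/p$ in $\ell_1$ norm. Stop after $p^5$ sweeps in any case.
3. Record $\hat S(\varsigma)=\{j:\phi_j>1/2\}$.

Return the recorded model $\hat S$ with the largest weight (2).

There are $O\{\sqrt n\log(2+\|y\|)\}$ grid values, so the algorithm runs in polynomial time. It uses neither $s$ nor $\sigma$.

The associated mean-field approximation $q^n$ sets $S=\hat S$ and gives $\sigma^2$ its posterior distribution given $\hat S$. Independently, it takes $\beta_{\hat S}\sim\mathsf N\{\hat\beta_{\hat S},\bar v(\alpha+\gamma)^{-1}I\}$, where $\bar v=\alpha W(\hat S)/(2N)$.

Algorithm 1 differs from that of Yang and Martin in four ways. The logit keeps a term $\log p$ for the binomial coefficient, which they drop. Bounded terms in the logit and their slight shrinkage toward the lasso are omitted. The grid is wider and finer, with a lasso start at each value. Finally, we keep the best run instead of averaging.

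### 2.3 Asymptotic theory

We assume the following throughout. The columns of $X$ are independent and uniform on the unit sphere, that is, normalized Gaussian vectors, and they are independent of $\xi$. The dimensions satisfy
$$s\to\infty,\qquad s=o(n),\qquad p\ge n\ge C_\star\, s\log(p/s),\tag{4}$$
for a sufficiently large constant $C_\star$. The positive numbers $\sigma,\alpha,\gamma,c,a_0,b_0$ are fixed, and $a$ stays in a compact subset of $(0,\infty)$.

Constants, including those implied by $\lesssim$ and $O(\cdot)$, may depend on these quantities but never on $\beta^\star$. Write $S^\star$ for the support of $\beta^\star$, and put
$$L=\log(p/s),\qquad \Lambda=L+a\log p,\qquad r_n=\frac{\sqrt{ns}}{\log p}.$$
Note that $\Lambda\asymp\log p$.

**Theorem 1.** *There is a constant $M$ such that, for any sequence of signals, the following hold with probability tending to one. Let $\mathcal S=\{S:\pi^n(S)\ge e^{-Ms}\}$.*

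*(a) $\hat S\in\mathcal S$, and the Kullback–Leibler divergence satisfies $K(q^n,\pi^n)\lesssim s$.*

*(b) $\pi^n(\mathcal S)\ge1-e^{-s}$, and every $S\in\mathcal S$ satisfies $|S\triangle\hat S(\varsigma)|\lesssim r_n$ for some grid value.*

*(c) Any $S,S'\in\mathcal S$ satisfy $|S\triangle S'|\lesssim\big||S|-|S'|\big|+r_n$.*

When $n\asymp s\log p$, the radius $r_n$ has order $s/\sqrt{\log p}$. Part (b) then says that the search visits every mode that matters. Part (c) says that a plausible model is essentially determined by its size.

The output can therefore be misleading only when modes of different sizes are almost tied. Such ties are rare. Define
$$d_n=\min\Big\{1,\ \frac1s\sum_{j=1}^p\big|1(j\in\hat S)-\pi^n(j\in S)\big|\Big\}.$$
The sum here equals the posterior mean of $|S\triangle\hat S|$.

**Theorem 2.** *Fix $a_1>0$, and let $\omega_n\to\infty$ arbitrarily slowly, with $\omega_n\le\log p$. For any sequence of signals, the average of $\mathsf E\,d_n$ over $a\in[a_1,a_1+\omega_n/\log p]$ tends to zero.*

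The main difficulty is that many coefficients may lie near the selection threshold, where weak correlations between columns decide which ones are included. A beta-min condition rules this out by assumption. Here the unknown variance does the same work.

Adding borderline variables lowers the residual variance, which makes further additions more attractive. Deleting them has the opposite effect. A model with many borderline variables is therefore far from optimal, since one of these two moves improves it substantially. At the variances that the posterior favors, few variables are borderline and coordinate ascent is reliable. The reasoning resembles the stability argument for the Coulomb gap (Efros and Shklovskii, 1975).

## 3 Comparisons with local methods

A *local sampler* is a Markov chain on $S$, possibly with auxiliary variables, whose invariant law has marginal $\pi^n(S)$ and which changes $o(s)$ inclusion indicators per step. It need not be reversible, and its proposals may use the data in any way. Starting at $A$ means starting from the invariant law conditioned on $S=A$. This covers single-site Gibbs, add–delete–swap and locally informed samplers.

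We consider two further methods.

- A *tempered sampler* is a chain on pairs $(T,S)$, local in $S$. Its target is (2) with $N$ replaced by $TN$, where $T$ ranges over a finite subset of $[0,1]$ with arbitrary weights.
- A *joint ascent* is a sequence of distributions $q(\sigma^2)\prod_jq_j(S_j,\beta_j)$ that changes one factor at a time and never increases $K(q,\pi^n)$. It starts at the empty model, with the optimal variance factor.

Put
$$H_n=\min\{s\log p,\ (s\log p)^2/n\}.$$

**Theorem 3.** *Suppose $n=o\{s(\log p)^{3/2}\}$. Fix $J\ge1$ and $i^\circ\in\{0,\dots,J\}$, and let $k_i=\lfloor is/J\rfloor$. There are signals $\beta^\star$, nested models $\varnothing=A_0\subset\dots\subset A_J=S^\star$ with $|A_i|=k_i$, and a constant $c'>0$, such that the following hold with probability tending to one.*

*(a) $|\hat S\cap S^\star|=k_{i^\circ}+o(s)$ and $d_n=o(1)$.*

*(b) For each $i$, a local sampler started at $A_i$ keeps $|S\cap S^\star|$ within $s/(4J)$ of $k_i$ for $e^{c'H_n}$ steps, except with probability $e^{-c'H_n}$.*

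*(c) The same holds for a tempered sampler started at $\varnothing$. Every joint ascent keeps $\sum_{j\in S^\star}\phi_j<s/(2J)$ forever.*

In this range $H_n\gg s\sqrt{\log p}$. With $J=i^\circ=1$, the posterior and Algorithm 1 recover almost all of the true model, while these methods, started at $\varnothing$, do not. With $J=2$ and $i^\circ=1$, a local sampler fails from both the empty model and the true one.

At the smallest sample sizes, increasing the signal does not help.

**Proposition 1.** *Suppose $\limsup N/(s\Lambda)<1$. Let the non-zero coefficients have equal magnitudes, with $\|\beta^\star\|^2\ge n\sigma^2e^{2s\Lambda/N}$. Then, with probability tending to one, $|\hat S\triangle S^\star|=o(s)$ and $d_n=o(1)$. Yet for each $\varepsilon>0$ there is $c'>0$ such that a local sampler started at $\varnothing$ holds fewer than $\varepsilon s$ true variables for $e^{c's\log p}$ steps, with probability tending to one.*

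The condition on $N$ is compatible with (4) whenever $\log(p/s)=o(\log p)$.

## 4 The critical sample size

The traps above are valleys in the function $P(k)=\log\pi^n(|S\cap S^\star|=k)$. Define the depth of the deepest valley, and a critical sample size, by
$$\Delta_n=\max_{k_1\le k_2\le k_3}\big[\min\{P(k_1),P(k_3)\}-P(k_2)\big],\qquad n_c=\frac{s}{\sqrt\pi}\Big(\frac\Lambda\alpha\Big)^{3/2}.$$

**Theorem 4.** *(a) If $\liminf n/n_c>1$, then, for every sequence of signals, $\Delta_n/(s\sqrt{\log p})\to0$ and $d_n\to0$ in probability.*

*(b) If $\limsup n/n_c<1$, there are signals and a constant $c'>0$ such that, with probability tending to one, $\Delta_n\ge c's\sqrt{\log p}$ and every local sampler has mixing time at least $\exp(c's\sqrt{\log p})$.*

For coefficients of equal size and $n\asymp n_c$, the limiting profile is that of the zero-temperature random-field Curie–Weiss model, whose critical point is well known in physics (Sethna et al., 1993). Here the regression noise supplies the random field, and the shared variance supplies the interaction.

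## 5 Conclusion

An unknown error variance has two effects on this posterior. It can create distant modes that defeat local exploration. It also removes most borderline variables from each competitive mode, so that coordinate ascent can find that mode. A one-dimensional search avoids the first effect and benefits from the second.

The results have limits. They use independent columns, and neither $C_\star$ nor the iteration bound has been optimized. Theorem 4(a) excludes deep valleys but does not assert rapid mixing. Theorem 3 does not rule out useful sampling from a start in the dominant mode, which Algorithm 1 can supply, or a sampler that itself scans the variance.

## Appendix A. Background estimates

A subscript $\star$ denotes restriction to $S^\star$. Put
$$\Gamma=X_\star^\top X_\star,\qquad \hat\beta=\hat\beta_{S^\star},\qquad W_0=W(S^\star),\qquad \mathcal V=\operatorname{span}(X_\star,y).$$
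For a suitable absolute constant $C$, let $\delta_0=C\sqrt{sL/n}$ and $\delta=C\sqrt{s/n}$. By (4), $L\to\infty$, $\delta\to0$, and $\delta_0$ is as small as we please. Below, $C$ may change from line to line.

Let $\pi_0$ include each variable independently with probability $s/p$. A product law $q$ with inclusion probabilities $\phi$ and entropy $\operatorname{Ent}(\phi)$ satisfies
$$0\le K(q,\pi_0)\le L\sum_j\phi_j-\operatorname{Ent}(\phi)+2s\le\sum_j\phi_j(L+\log\phi_j)+2s.\tag{5}$$

**Lemma 1.** *With probability tending to one, the following hold for all $h\in\mathbb R^p$, all $u\in\mathcal V$, and all laws $q$ on configurations.*

1. $\big|\|Xh\|^2-\|h\|^2\big|\le\delta_0(\|h\|^2+\|h\|_1^2/s)$.
2. $\|\Gamma-I\|\le\delta$, $\ W_0=n\sigma^2\{1+O(\delta)\}$, *and* $\|\hat\beta-\beta^\star_\star\|^2\lesssim s$.
3. $\mathsf E_q\|P_{S\cup S^\star}\xi\|^2\le(2\sigma^2/\alpha)\{K(q,\pi_0)+Cs\}$.
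4. $\mathsf E_q\sum_{j\in S\setminus S^\star}\langle x_j,u\rangle^2\le\{2\|u\|^2/(\alpha n)\}\{K(q,\pi_0)+Cs\}$.
5. $\sum_Sp^{a|S\setminus S^\star|/2}\,\tilde\pi^n(S)/\tilde\pi^n(S\cap S^\star)\le e^{Cs}$.

*Proof.* The singular values of an $n\times k$ standard Gaussian matrix lie in $\sqrt n\pm(\sqrt k+v)$ with probability at least $1-2e^{-v^2/2}$ (Davidson and Szarek, 2001). Together with chi-square concentration, this gives item 2.

A union bound also gives a restricted isometry constant $O(\sqrt{sL/n})$ at order $2s$. Split $h$ into blocks $h^{(i)}$ of size $s$, in decreasing order of magnitude. Then
$$\sum_i\|h^{(i)}\|\le\|h\|+\|h\|_1/\sqrt s,\tag{6}$$
and item 1 follows by expanding $h^\top(X^\top X-I)h$ over pairs of blocks.

For items 3 and 4, we use the inequality $\mathsf E_qf\le K(q,\pi_0)+\log\mathsf E_{\pi_0}e^f$. By Markov's inequality, it suffices that $\mathsf Ee^{f(S)}\le C^{|S|+s}$ for each fixed $S$. For $f=\alpha\|P_{S\cup S^\star}\xi\|^2/(2\sigma^2)$, this follows from the chi-square moment generating function.

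For item 4, let $f$ be the supremum of $(\alpha n/2)\sum_{j\in S\setminus S^\star}\langle x_j,u\rangle^2$ over unit vectors $u\in\mathcal V$. We may restrict $u$ to a net of size $C^s$, at the cost of replacing $\alpha$ by some $\alpha'\in(\alpha,1)$. The columns involved are independent of $\mathcal V$. Comparing even moments with those of a normal variable gives $\mathsf E\exp(\alpha'n\langle x_j,u\rangle^2/2)\le(1-\alpha')^{-1/2}$, as required.

For item 5, condition on $(X_\star,y)$. Let $A\subseteq S^\star$ have size $k$, and let $B$ be disjoint from $S^\star$, with size $b\ge1$. The ratio of the residual sums of squares of $A\cup B$ and $A$ is $\mathsf{Beta}\{(n-k-b)/2,\,b/2\}$. The restriction on model size gives $(n-k-b)/2-N\gtrsim n$. The beta moment formula therefore yields
$$\mathsf E\{W(A)/W(A\cup B)\}^N\le C^b.$$
Also,
$$\binom{p-s}b\binom pk\Big/\binom p{k+b}\le\binom{k+b}b\le2^{s+b}.$$
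So the sum in item 5 has mean at most $4^s\sum_{b\ge0}(Cp^{-a/2})^b\le2\cdot4^s$, and Markov's inequality applies. ∎

We work on this event from now on. For $A\subseteq S^\star$, define
$$\Psi(A)=-N\log W(A)-\Lambda|A|,\qquad F(k)=\max_{|A|=k}\Psi(A),\qquad \Psi_{\max}=\max_kF(k).$$
Since $\log\binom pk=kL+O(s)$ for $k\le s$, we have $\log\tilde\pi^n(A)=\Psi(A)+O(s)$. Item 5 then gives, for any non-empty family $\mathcal A$ of subsets of $S^\star$,
$$\log\pi^n(S\cap S^\star\in\mathcal A)=\max_{\mathcal A}\Psi-\Psi_{\max}+O(s),\qquad \mathsf E_{\pi^n}p^{a|S\setminus S^\star|/2}\le e^{Cs}.\tag{7}$$
In particular, Jensen's inequality gives $\mathsf E_{\pi^n}|S\setminus S^\star|\lesssim s/\log p$.

For an individual model with $b=|S\setminus S^\star|$,
$$-Cb\log p-Cs\le\log\pi^n(S)-\Psi(S\cap S^\star)+\Psi_{\max}\le-\tfrac a2b\log p+Cs.\tag{8}$$
The lower bound holds because adding variables decreases $W$.

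Finally, $W(A)-W_0$ is the minimum of $(\hat\beta-v)^\top\Gamma(\hat\beta-v)$ over $v$ supported on $A$. Hence
$$W(A)-W_0=\{1+O(\delta)\}\|\hat\beta_{S^\star\setminus A}\|^2.\tag{9}$$

## Appendix B. Analysis of the update equations

**Lemma 2.** *At any grid value with $t^2\ge\Lambda W_0/N$, the run meets its stopping tolerance before the cap. At its output, $r=y-X_\star m_\star$ satisfies $X_\star^\top r=\mu_\star-m_\star+e_0$, where*
$$\|e_0\|^2\lesssim\delta^4\|r\|^2+t^2/p,\qquad t^2|\hat S(\varsigma)\setminus S^\star|\lesssim\delta^2\|r\|^2+t^2/p.$$

*Proof.* Put $\rho=1/(1+a/2)<1$. Since $\ell\ge\Lambda\ge(1+a)L$, for large $n$ we have
$$\max\{t^2/\ell,\ 2\sigma^2/\alpha,\ 2W_0/(\alpha n)\}\le\rho t^2/L.\tag{10}$$

*Step 1: the starting point.* Item 3 of Lemma 1 gives $\|P_S\xi\|^2\le st^2$ whenever $|S|\le s$. By item 1 and (6), every $h$ satisfies
$$|\langle\xi,Xh\rangle|\le\sqrt2\,t(\sqrt s\|h\|+\|h\|_1).\tag{11}$$
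If $h$ is the error of the lasso fit, optimality and (11) give
$$\tfrac12\|Xh\|^2+t\|h\|_1\le8t\sqrt s\|h\|.$$
Item 1 then yields $\|h\|\lesssim t\sqrt s$. So the initial $m$ has $O(s)$ non-zero entries, and $\|m-\beta^\star\|^2\lesssim st^2$.

*Step 2: sparsity and termination.* The updates minimize, one coordinate at a time, the function
$$\mathcal E=\|y-Xm\|^2+\sum_j\phi_j(1-\phi_j)\mu_j^2+t^2k-\frac{t^2}\ell\operatorname{Ent}(\phi),\qquad k=\sum_j\phi_j .$$
By Step 1 and (11), initially $\mathcal E\le\|\xi\|^2+Cst^2$.

The first two terms of $\mathcal E$ sum to $\mathsf E_q\|y-X_S\mu_S\|^2$, which is at least $\|\xi\|^2-\mathsf E_q\|P_{S\cup S^\star}\xi\|^2$. By item 3, (5) and (10),
$$\mathcal E-\|\xi\|^2\ge t^2k-\frac{\rho t^2}L(Lk+Cs)\ge(1-\rho)t^2k-Cst^2.$$
Thus $k\lesssim s$ throughout the run, and the total decrease of $\mathcal E$ is $O(st^2)$.

An update of one coordinate from $(\mu,\phi)$ to $(z,\phi^+)$ decreases $\mathcal E$ by
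$$\phi(\mu-z)^2+(t^2/\ell)\operatorname{kl}(\phi,\phi^+),$$
where $\operatorname{kl}$ is the Bernoulli divergence. Put $x=z^2/t^2$. We claim that $x(\phi-\phi^+)^2\le8\operatorname{kl}(\phi,\phi^+)$.

For $x\le4$, this follows from Pinsker's inequality. For $x>4$, put $v=1-\phi$ and $v^+=1-\phi^+\le e^{-3x/4}$.

- If $v\ge\sqrt{v^+}$, then $\operatorname{kl}\ge v\{\log(v/v^+)-1\}\ge vx/8$.
- Otherwise $\max(v,v^+)\le e^{-3x/8}\le1/x$, and we use $\operatorname{kl}\ge(v-v^+)^2/\{2\max(v,v^+)\}$.

This proves the claim. It follows that the squared change in $m_j$ is at most $C\ell$ times the decrease in $\mathcal E$. A sweep that misses the tolerance therefore decreases $\mathcal E$ by at least $t^2/(Cp^3\ell)$. There are at most $Csp^3\ell<p^5$ such sweeps.

*Step 3: false inclusions.* At termination,
$$\mu=m+X^\top(y-Xm)+\zeta,\qquad\|\zeta\|^2\le t^2/p,\tag{12}$$
and $\operatorname{logit}\phi_j=\ell(\mu_j^2/t^2-1)$ exactly. Now let $h$ be the part of $m$ outside $S^\star$, and put $Q=\sum_{j\notin S^\star}\phi_j\mu_j^2$. Then $\|h\|^2\le Q$ and $\|h\|_1^2\le kQ\lesssim sQ$.

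Since $\ell\ge L$, we have $\log\phi_j\le\min\{0,L(\mu_j^2/t^2-1)\}$. Apply item 4 and (5), with the inclusion probabilities on $S^\star$ set to zero, and then the Cauchy–Schwarz inequality. For $u\in\mathcal V$ this gives
$$\langle Xh,u\rangle^2\le\frac{2QT\|u\|^2}{\alpha n},\qquad T=L\min\{Q/t^2,k\}+Cs.\tag{13}$$

Taking the inner product of (12) with $h$ gives
$$Q=\|h\|^2-\|Xh\|^2+\langle Xh,r\rangle+\langle h,\zeta\rangle.$$
As $r\in\mathcal V$, it follows that
$$(1-C\delta_0)\sqrt Q\le\{2T\|r\|^2/(\alpha n)\}^{1/2}+t/\sqrt p.\tag{14}$$

The coordinates of (12) in $S^\star$ give the identity in the lemma, with $e_0=X_\star^\top Xh-\zeta_\star$. Since $|\mu_j-m_j|\le t$, we obtain $\|r\|^2\le W_0+C(st^2+Q)$.

First use $T\lesssim sL$ in (14). For large $C_\star$ this yields $Q\lesssim st^2$, and hence
$$2L\|r\|^2/(\alpha n)\le(\rho+C\delta_0^2)t^2.$$
Next use $T\le LQ/t^2+Cs$ in (14). Because $\rho<1$, this yields $Q\lesssim\delta^2\|r\|^2+t^2/p$, and so $T\lesssim s$.

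Now (13) gives $\|X_\star^\top Xh\|^2\lesssim\delta^2Q$, which bounds $e_0$. Each false inclusion contributes at least $t^2/2$ to $Q$, which gives the other bound. ∎

## Appendix C. Proofs from Section 2.3

The next lemma is the central step.

**Lemma 3.** *Let $A^\circ\subseteq S^\star$ satisfy $\Psi(A^\circ)\ge\Psi_{\max}-O(s)$, and write $W^\circ=W(A^\circ)$. Choose a grid value with*
$$1\le\frac{t^2}{\Lambda W^\circ/N}\le1+n^{-1/2}.$$
*Put $\hat A=\hat S(\varsigma)\cap S^\star$ and $U(A)=W(A)+t^2|A|$. Then:*

*(a) If $\delta\le\eta\lesssim1$, every $A\subseteq S^\star$ with $U(A)\le U(A^\circ)+\eta^2W^\circ$ has $|A\triangle\hat A|\lesssim\eta n/\log p$.*

*(b) $\Psi(\hat A)\ge\Psi_{\max}-O(s)$ and $|\hat S(\varsigma)\setminus S^\star|\lesssim s/\log p$.*

*Proof.* The grid contains such a value because $a/(1+a)\le\Lambda/\ell\le1$. Lemma 2 applies to it, since $W^\circ\ge W_0$.

*Step 1: a change of size is costly.* Let $g(x)=\min(x,x^2)$. For $A'\subseteq S^\star$, put $x=(|A'|-|A^\circ|)\Lambda/N$. Near-optimality of $A^\circ$ gives $W(A')\ge W^\circ e^{-x-C\delta^2}$. Hence, for some $c_1>0$,
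$$\frac{U(A')-U(A^\circ)}{W^\circ}\ge e^{-x-C\delta^2}-1+x-\frac{|x|}{\sqrt n}\ge c_1g(|x|)-C'\delta^2.\tag{15}$$
In particular, a set $A$ as in (a) has $|x|\lesssim1$, and so $W(A)\lesssim W^\circ$.

*Step 2: expansion around the output.* Let $\hat m$ equal $\mu$ on $\hat A$ and zero elsewhere in $S^\star$. Define the set of borderline variables
$$I=\{j\in S^\star:|\mu_j^2-t^2|\le\delta t^2\}.$$
By (3), $(m_j-\hat m_j)^2$ is at most $t^2$ on $I$, and at most $t^2e^{-\ell\delta}\le t^2/(\ell\delta)$ on $S^\star\setminus I$. Since $t^2/\ell\lesssim W^\circ/n$,
$$\|m_\star-\hat m\|^2\lesssim t^2|I|+\delta W^\circ.\tag{16}$$

Lemma 2 gives $X_\star^\top(y-X_\star\hat m)=\mu_\star-\hat m+e$, where
$$e=e_0+(\Gamma-\mathrm{Id})(m_\star-\hat m).$$
Because $p\ge n$, we have $t^2/p\lesssim\delta^3W^\circ$. Therefore
$$\|e\|^2\lesssim\delta^4\|r\|^2+\delta^2t^2|I|+\delta^3W^\circ.\tag{17}$$

For $v$ supported on $A'\subseteq S^\star$, define
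$$E(A',v)=\|y-X_\star v\|^2+2b_0/\alpha+t^2|A'|,$$
$$G(A',v)=\sum_{j\in A'}(v_j-\mu_j)^2+\sum_{j\in A'\triangle\hat A}|\mu_j^2-t^2|.$$
Note that $\min_vE(A',v)=U(A')$. Expanding the square gives
$$E(A',v)-E(\hat A,\hat m)-G(A',v)=-2\langle v-\hat m,e\rangle+(v-\hat m)^\top(\Gamma-\mathrm{Id})(v-\hat m).\tag{18}$$
The right side is at most $2\delta\|v-\hat m\|^2+\|e\|^2/\delta$ in absolute value. Moreover,
$$\|v-\hat m\|^2\le2G(A',v)+2t^2|A'\triangle\hat A|.\tag{19}$$

*Step 3: few variables are disputed.* Take $A$ as in (a). Put $G_A=G(A,\hat\beta_A)$ and $D=(A\triangle\hat A)\cup I$. The triangle inequality, (16) and (19) give
$$\|r\|^2\lesssim W^\circ+G_A+t^2|D|.\tag{20}$$

Consider three pairs: $(A,\hat\beta_A)$, and the two models $\hat A\cup D$ and $\hat A\setminus D$ with coefficients $\mu$. Each has $G\le G_A+\delta t^2|D|$. By (17), (19) and (20), the right side of (18) is, for each of them,
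$$O(\delta G_A+\delta t^2|D|+\delta^2W^\circ).$$

For the first pair, $E(A,\hat\beta_A)\le U(A^\circ)+\eta^2W^\circ$. On the other hand, (15) gives $E(\hat A,\hat m)\ge U(A^\circ)-C'\delta^2W^\circ$. So (18) yields
$$G_A\lesssim\eta^2W^\circ+\delta t^2|D|.$$
The same identity bounds $E(\hat A,\hat m)$ from above, since $G_A\ge0$. Applying (18) to the other two pairs, we get
$$\max\{U(\hat A),\,U(\hat A\cup D),\,U(\hat A\setminus D)\}\le U(A^\circ)+C(\eta^2W^\circ+\delta t^2|D|).\tag{21}$$

The last two models differ in size by $|D|$. One of them therefore differs in size from $A^\circ$ by at least $|D|/2$. With $z=|D|\Lambda/N$, inequalities (15) and (21) give
$$g(z/2)\lesssim\eta^2+\delta z.$$
Hence $z\lesssim\eta$, which proves (a).

For (b), take $A=A^\circ$ and $\eta=\delta$, so that $t^2|D|\lesssim\delta W^\circ$. Concavity of the logarithm and (21) give
$$\Psi(A^\circ)-\Psi(\hat A)\le\frac N{W^\circ}\{U(\hat A)-U(A^\circ)\}+\frac{\Lambda|D|}{\sqrt n}\lesssim s.$$
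By (20), $\|r\|^2\lesssim W^\circ$. Lemma 2 then bounds the number of false inclusions by $O(s/\log p)$. ∎

**Proof of Theorem 1.** Apply Lemma 3 to a maximizer of $\Psi$. By (8), one recorded model has posterior probability at least $e^{-Cs}$, and so does $\hat S$.

Again by (8), every $S\in\mathcal S$ satisfies
$$\Psi(S\cap S^\star)\ge\Psi_{\max}-O(s),\qquad|S\setminus S^\star|\lesssim s/\log p.\tag{22}$$
So $|\hat S|\le2s$, and the eigenvalues of $X_{\hat S}^\top X_{\hat S}$ are at least $1/2$. The formula for the divergence between normal laws gives
$$K(q^n,\pi^n)=-\log\pi^n(\hat S)-\tfrac12\log\det(X_{\hat S}^\top X_{\hat S})+\tfrac12|\hat S|\{\log N-\psi(N)\}\lesssim s,$$
where $\psi$ is the digamma function. This proves (a).

By (7), the bounds (22), with large enough constants, hold with posterior probability at least $1-e^{-s}$. By (8), every model satisfying those bounds belongs to $\mathcal S$ once $M$ is large. For $S\in\mathcal S$, apply Lemma 3 with $A=A^\circ=S\cap S^\star$ and $\eta=\delta$. This proves (b).

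For (c), let $A=S\cap S^\star$ and $A^\circ=S'\cap S^\star$. We may assume that $x=(|A|-|A^\circ|)\Lambda/N\ge0$. By (22), $W(A)=W^\circ e^{-x+O(\delta^2)}$.

If $x\le1$, then $U(A)-U(A^\circ)\lesssim(x+\delta)^2W^\circ$. Lemma 3(a), applied to both sets, gives the claim.

If $x>1$, put $D=A^\circ\setminus A$, and suppose that $|D|\ge N/\Lambda$. Near-optimality gives $W(A^\circ\setminus D)\ge\{\mathrm e-o(1)\}W^\circ$. By (9), this forces $\|\hat\beta_D\|^2\ge\{\mathrm e-1-o(1)\}W^\circ$, where $\hat\beta_D$ denotes the subvector of $\hat\beta$. But $D$ is disjoint from $A$, so (9) also gives $\|\hat\beta_D\|^2\le\{1+o(1)\}W(A)<W^\circ$. This is a contradiction. Hence $|D|<N/\Lambda<|A|-|A^\circ|$, and (c) follows. ∎

**Proof of Theorem 2.** If $n\ge Cs(\log p)^{3/2}$ for a large constant $C$, use Theorem 4(a), whose proof does not rely on Theorem 2. Otherwise $r_n=o(s)$.

Fix the data and let $k(\Lambda)$ be the size of a maximizer of $\Psi$ at penalty $\Lambda$. This function is non-increasing and takes values in $[0,s]$. Suppose $\Psi(A)\ge\Psi_{\max}-Cs$. Comparing $A$ with the maximizers at $\Lambda\pm u$ gives
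$$k(\Lambda+u)-Cs/u\le|A|\le k(\Lambda-u)+Cs/u.$$

As $a$ varies, $\Lambda$ covers an interval of length $\omega_n$. The average of $k(\Lambda-u)-k(\Lambda+u)$ over that interval is at most $2us/\omega_n$. Take $u=\sqrt{\omega_n}$.

By (22) and Theorem 1(c), the diameter of $\mathcal S$, on the event of Lemma 1, is $o(s)$ on average. Models outside $\mathcal S$ contribute $o(s)$ to $\mathsf E_{\pi^n}|S\triangle\hat S|$, by Theorem 1(b) and (7). Finally, $d_n\le1$, and the failure probability in Lemma 1 vanishes uniformly in $a$. Fubini's theorem completes the proof. ∎

## Appendix D. Proofs from Sections 3 and 4

We use the standard bottleneck bound. For a sampler started at $A$ and any set of models $\mathcal B$, invariance gives
$$\mathsf P(\text{the chain visits }\mathcal B\text{ within }\tau\text{ steps})\le(\tau+1)\,\pi^n(\mathcal B)/\pi^n(A).\tag{23}$$
A local sampler cannot jump over a band of values of $|S\cap S^\star|$ whose width is proportional to $s$.

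We also need a deterministic version of $\Psi$. Put
$$\Psi_0(A)=-N\log\Big(1+\frac{\|\beta^\star_{S^\star\setminus A}\|^2}{n\sigma^2}\Big)-\Lambda|A|,\qquad F_0(k)=\max_{|A|=k}\Psi_0(A).$$
Let $b=\|\beta^\star_{S^\star\setminus A}\|/(\sigma\sqrt n)$. By (9) and item 2 of Lemma 1,
$$\{W(A)/W_0-1\}^{1/2}=b+O\{\delta(1+b)\}.$$
The derivative of $\log(1+b^2)$ is $2b/(1+b^2)$, so
$$|\Psi(A)+N\log W_0-\Psi_0(A)|\lesssim n\delta\min\Big\{1,\ \frac{\|\beta^\star\|}{\sigma\sqrt n}+\delta\Big\}.\tag{24}$$

**Proof of Theorem 3.** Put $\bar x=s\Lambda/N$ and $H=Ng(\bar x)\asymp H_n$. For $f\in[\varepsilon,1-\varepsilon]$ and $u>0$,
$$\log\{(1-f)e^{fu}+fe^{-(1-f)u}\}\ge c_\varepsilon\, g(u).\tag{25}$$
Indeed, the left side is continuous and positive. It is asymptotic to $f(1-f)u^2/2$ at zero, and to $fu$ at infinity.

For a small constant $\varepsilon_1>0$, set
$$\log V_{k_i}=(s-k_i)\Lambda/N+\varepsilon_1g(\bar x)\{1(i\ne i^\circ)-1(J\ne i^\circ)\},$$
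and interpolate $V_k$ linearly between the knots $k_i$. Then $V_s=1$. If $\varepsilon_1$ is small in terms of $J$, the sequence $V_k$ is strictly decreasing and, by (25), convex.

Define the signal by
$$(\beta_k^\star)^2=n\sigma^2(V_{k-1}-V_k),\qquad k=1,\dots,s,$$
and let $A_i=\{1,\dots,k_i\}$. The magnitudes are non-increasing, so $F_0(k)=-N\log V_k-\Lambda k$.

The function $F_0$ has the same value at every knot except $k_{i^\circ}$, where it is higher by $\varepsilon_1H$. At distance at least $\varepsilon s$ from the knots, (25) shows that $F_0$ lies below the linear interpolation of its knot values by a positive multiple of $H$. That multiple depends on $\varepsilon$ and $J$, but can be taken independent of small $\varepsilon_1$.

The error in (24) is $O(s\sqrt{\log p})=o(H)$. For $\bar x\le1$ this follows from $V_0-1\lesssim\bar x$, and for $\bar x>1$ it follows from $n\lesssim s\log p$. By (22), every model in $\mathcal S$ has $k_{i^\circ}+o(s)$ true variables. Theorem 1 and (7) now give (a).

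Let $\mathcal B$ be the band of models for which $|S\cap S^\star|$ is at distance between $s/(4J)$ and $s/(2J)$ from $k_i$. For small $\varepsilon_1$, equations (7), (8) and (24) give
$$\pi^n(\mathcal B)\le e^{-c_2H}\pi^n(A_i)$$
for some $c_2>0$. Then (23) proves (b).

For (c), take $i=0$. Since $W(S)\le W(\varnothing)$, tempering can only decrease the weight of $S$ relative to $\varnothing$. The same bottleneck bound therefore applies to a tempered sampler.

A joint ascent starts with divergence $K_0=-\log\pi^n(\varnothing)=O(H)$. The sum $\sum_{j\in S^\star}\phi_j$ changes by at most one per step. Before reaching $s/(2J)$, it must come within one of $3s/(8J)$. At that point $q(\mathcal B)=1-o(1)$, by Chebyshev's inequality. The data-processing inequality then gives
$$K(q,\pi^n)\ge q(\mathcal B)\log\frac1{\pi^n(\mathcal B)}-\log2\ge\{1-o(1)\}(K_0+c_2H)-\log2>K_0,$$
which is impossible. ∎

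**Proof of Proposition 1.** The error in (24) is $O(\sqrt{ns})=o(s\Lambda)$. For equal magnitudes, $F_0$ is convex, and the signal condition gives $F_0(s)-F_0(0)\ge s\Lambda$. Hence $F_0(k)\le F_0(s)-(s-k)\Lambda$. The first claim follows from (22), Theorem 1 and (7).

On the other hand,
$$F_0(k)-F_0(0)\le-N\log(1-k/s)-\Lambda k\le-c_3\Lambda k$$
for some $c_3>0$ and all sufficiently small $k/s$. We may assume that $\varepsilon$ is small. Apply (23) to the band $\varepsilon s/2\le|S\cap S^\star|\le\varepsilon s$. ∎

**Proof of Theorem 4.** Choose units so that $\sigma=1$, and put
$$t_0=\sqrt{2\Lambda/\alpha},\qquad\kappa=\frac{st_0^3}{2n}=\sqrt{2\pi}\,\frac{n_c}n .$$
Let $\widetilde W(A)=W_0+\|\hat\beta_{S^\star\setminus A}\|^2$, and define $\widetilde\Psi$ and $\widetilde F$ from $\widetilde W$ as $\Psi$ and $F$ were defined from $W$. When $n\gtrsim n_c$, equation (9) shows that
$$\Psi(A)=\widetilde\Psi(A)+O(s\Lambda^{1/4})\qquad\text{whenever }W(A)-W_0\lesssim s\Lambda.\tag{26}$$
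Also, $\hat\beta=\beta^\star_\star+\Gamma^{-1/2}Z$, where $Z$ is standard normal in $\mathbb R^s$, and $\|(\Gamma^{-1/2}-\mathrm{Id})Z\|^2=o_{\mathsf P}(s)$.

*Part (a).* On $[t_0/4,\infty)$, each $|\beta_j^\star+Z_j|$ has density at most $\{1+o(1)\}/\sqrt{2\pi}$. The law of large numbers for independent variables holds uniformly over intervals. So, with probability tending to one, uniformly in $t_0/2\le u\le v$,
$$s^{-1}\#\{j:u\le|\hat\beta_j|\le v\}\le\{1+o(1)\}\frac{v-u}{\sqrt{2\pi}}+o(1).\tag{27}$$

For $A\subsetneq S^\star$, the squared correlations of its residual with the true columns sum to at least $(1-\delta)\{W(A)-W_0\}$. Some addition therefore reduces $W$ by at least $\{W(A)-W_0\}/(2s)$. Since $s\Lambda=o(n)$, that addition increases $\Psi$ whenever $W(A)-W_0>M_0s\Lambda$, for a large constant $M_0$.

Let $k_0$ be the first size at which some model has $W(A)-W_0\le M_0s\Lambda$. Then $F$ increases up to $k_0$, and $F=\widetilde F+o(st_0)$ from $k_0$ onward. Comparison with $S^\star$ shows that every $A$ with $\Psi(A)\ge\Psi_{\max}-O(s)$ satisfies this bound on $W$, if $M_0$ is large.

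Let $u_1\ge\dots\ge u_s$ be the ordered values of $|\hat\beta_j|$. For $k\ge k_0$, put
$$w_k=W_0+\sum_{j>k}u_j^2,\qquad\tau_k^2=w_k(e^{\Lambda/N}-1)=\{1+o(1)\}t_0^2.$$
For $k>k_0$,
$$\widetilde F(k)-\widetilde F(k-1)=N\log\frac{w_k+u_k^2}{w_k+\tau_k^2}.\tag{28}$$

Fix a small $\varepsilon>0$, and set $\eta=\varepsilon(\sqrt{2\pi}-\limsup\kappa)/3$. Let $k_1>k_0$ be the first index with $u_k-\tau_k\le\eta$, or $s+1$ if there is none. For $k\ge k_1$, the definition of $\tau_k$ gives
$$\tau_{k_1}-\tau_k\le\{\kappa+o(1)\}(k-k_1)/s.$$
By (27), either $u_k<t_0/2$ or $u_{k_1}-u_k\ge\sqrt{2\pi}(k-k_1)/s-o(1)$. In both cases $u_k-\tau_k\le-\eta$ once $k\ge k_1+\varepsilon s$.

For some $c_4>0$, the increments (28) are therefore

- at least $c_4\eta t_0$ before $k_1$;
- at most $Ct_0$ between $k_1$ and $k_1+\varepsilon s$;
- at most $-c_4\eta t_0$ afterward.

By (7), $\Delta_n\le C\varepsilon st_0+o(st_0)$. Also, the sizes of all near-maximizers of $\Psi$ agree to within $\varepsilon s+o(s)$. Since $\varepsilon$ is arbitrary, $\Delta_n=o(st_0)$ and these sizes agree to within $o(s)$.

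For a near-maximizer $A$, put $t^2=\Lambda\widetilde W(A)/N$ and $A_t=\{j:|\hat\beta_j|>t\}$. Concavity of the logarithm and (26) give
$$\frac N{\widetilde W(A)}\sum_{j\in A\triangle A_t}|\hat\beta_j^2-t^2|\le\widetilde\Psi(A_t)-\widetilde\Psi(A)\le o(st_0).$$
Since $t\sim t_0$, (27) implies $|A\triangle A_t|=o(s)$. The sets $A_t$ are nested, so $\mathcal S$ has diameter $o(s)$. Theorem 1 and (7) give $d_n\to0$.

*Part (b).* We may pass to subsequences. If $\kappa\to\infty$, the proof of Theorem 3 with $J=i^\circ=1$ applies. Otherwise $\kappa$ tends to a finite limit $\kappa_\infty>\sqrt{2\pi}$.

Give every non-zero coefficient the value $t_0+b$, for a constant $b$. Let $\mathcal I(f)$ be the standard normal density evaluated at its $f$-quantile. By the law of large numbers, the smallest $fs$ of the values $\hat\beta_j^2$ sum to
$$s\big[ft_0^2+2t_0\{bf-\mathcal I(f)\}+o_{\mathsf P}(t_0)\big],$$
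uniformly in $f$. Expand the logarithm in $\widetilde F$ to second order and use (26). With $f=1-k/s$, this gives
$$F(k)=\text{const}+\alpha st_0\{R_b(f)+o_{\mathsf P}(1)\},\qquad R_b(f)=\mathcal I(f)-bf+\kappa_\infty f^2/2.$$

At $b=\kappa_\infty/2$, the function $R_b$ is symmetric about $1/2$. Since $\mathcal I''=-1/\mathcal I$,
$$R_b''(1/2)=\kappa_\infty-\sqrt{2\pi}>0.$$
Now take $b$ slightly larger. The maxima of $R_b$ on the two sides of $1/2$ both exceed its values near $1/2$, and the maximum on $[1/2,1]$ is strictly the lower one.

By (7), $\Delta_n\gtrsim st_0$, and the set $\{f\ge1/2\}$ has vanishing posterior probability. Start a sampler at the best subset of $S^\star$ in that set. By (23), applied to a narrow band around $f=1/2$, the sampler stays in the set for $\exp(c's\sqrt{\log p})$ steps with probability tending to one. ∎

## References

Bandeira, A. S., Maillard, A., Nickl, R. and Wang, S. (2023). On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. *Phil. Trans. R. Soc. A* 381.

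Carbonetto, P. and Stephens, M. (2012). Scalable variational inference for Bayesian variable selection in regression, and its accuracy in genetic association studies. *Bayesian Anal.* 7.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Efros, A. L. and Shklovskii, B. I. (1975). Coulomb gap and low temperature conductivity of disordered systems. *J. Phys. C* 8.

Gamarnik, D. and Zadik, I. (2022). Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Ann. Statist.* 50.

Huang, X., Wang, J. and Liang, F. (2016). A variational algorithm for Bayesian variable selection. arXiv:1602.07640.

Koehler, F., Lee, H. and Risteski, A. (2022). Sampling approximately low-rank Ising models: MCMC meets variational methods. *COLT*.

Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2025). Spike-and-slab posterior sampling in high dimensions. arXiv:2503.02798.

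Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2026). High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.

Martin, R., Mess, R. and Walker, S. G. (2017). Empirical Bayes posterior concentration in sparse high-dimensional linear models. *Bernoulli* 23.

Martin, R. and Tang, Y. (2020). Empirical priors for prediction in sparse high-dimensional linear regression. *J. Mach. Learn. Res.* 21.

Mukherjee, S. and Sen, S. (2022). Variational inference in high-dimensional linear regression. *J. Mach. Learn. Res.* 23.

Ormerod, J. T., You, C. and Müller, S. (2017). A variational Bayes approach to variable selection. *Electron. J. Stat.* 11.

Pati, D. (2026). Stability of sequential and parallel coordinate ascent variational inference. arXiv:2603.20929.

Ray, K. and Szabó, B. (2022). Variational Bayes for high-dimensional linear regression with sparse priors. *J. Amer. Statist. Assoc.* 117.

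Sethna, J. P., Dahmen, K., Kartha, S., Krumhansl, J. A., Roberts, B. W. and Shore, J. D. (1993). Hysteresis and hierarchies: dynamics of disorder-driven first-order phase transformations. *Phys. Rev. Lett.* 70.

Yang, Y. and Martin, R. (2020). Variational approximations of empirical Bayes posteriors in high-dimensional linear models. arXiv:2007.15930.

Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.* 44.

Zhou, Q., Yang, J., Vats, D., Roberts, G. O. and Rosenthal, J. S. (2022). Dimension-free mixing for high-dimensional Bayesian variable selection. *J. R. Stat. Soc. B* 84.
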